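# Sequential Tests of Sphericity for High-Dimensional Data: Error Control without Asymptotic Normality and the Minimax Expected Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many observations a test of sphericity needs in order to have size α, and power 1−β whenever the squared Frobenius distance from sphericity is at least Δ_L. We work in a linear model with bounded fourth moments, as the dimension p→∞, with Δ_L=o(p) and the average variance bounded away from zero and infinity. We first give a sequential test that meets both requirements asymptotically if mixed moments of order four factorize. Normal critical values can fail under this condition. We then find the exact constant in the minimax expected sample size, over all sequential tests, for Gaussian populations and for populations whose mixed moments factorize up to order eight. It is the value of a stopping problem for Brownian motion with square-root cost, and it is strictly below the constant of the existing two-stage procedure. It is attained by a test that remains valid under the fourth-order condition.

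**Keywords:** Expected sample size; HDLSS; Minimax test; Self-normalization; Sphericity.

**Subject Classifications:** 62H15; 62L10; 62C20.

## 1. INTRODUCTION

In gene expression studies and other high-dimensional experiments, variables are plentiful and observations are expensive. It therefore matters how few observations can deliver a prescribed accuracy. We study this question for the hypothesis of sphericity.

Let $x_1,x_2,\dots$ be i.i.d. $p$-vectors of the form

$$x_j=\Gamma w_j+\mu,\qquad E(w_j)=0,\quad \mathrm{Var}(w_j)=I_q, \tag{1.1}$$

where $\mu$ and $\Gamma=(\gamma_1,\dots,\gamma_q)$ are unknown. Let $\Sigma=\Gamma\Gamma^T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Put $\sigma=\mathrm{tr}(\Sigma)/p$, $\Sigma_*=\Sigma-\sigma I_p$ and $\Delta=\|\Sigma_*\|_F^2$.

Limits are taken as $p\to\infty$. **Throughout, $\sigma$ is bounded away from $0$ and $\infty$, and $\max_rE(w_{rj}^4)$ is bounded.** We use two conditions on the coordinates, of which the second is the stronger.

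**(A-i)** $E(w_{rj}^2w_{sj}^2)=1$ if $r\ne s$, and $E(w_{rj}w_{sj}w_{tj}w_{uj})=0$ if $r\notin\{s,t,u\}$.

**(A-ii)** $E(\prod_iw_{r_ij}^{k_i})=\prod_iE(w_{r_ij}^{k_i})$ for distinct $r_i$ and exponents $k_i\in\{1,2,3,4\}$ with $\sum_ik_i\le8$.

The hypotheses are

$$H_0:\Delta=0\quad\text{vs.}\quad H_1:\Delta\ge\Delta_L, \tag{1.2}$$

where the given number $\Delta_L>0$ always satisfies

**(A-iii)** $\Delta_L/p\to0$.

Fix $\alpha,\beta\in(0,1/2)$. A procedure is *valid* for a class of populations if, along every sequence from the class, its rejection probability is at most $\alpha+o(1)$ under $H_0$ and at least $1-\beta+o(1)$ under $H_1$. Write

$$\theta=\Delta/\Delta_L,\qquad n_0=2\sigma^2p/\Delta_L,$$

and let $z_\alpha$ be the upper $\alpha$ point of $N(0,1)$.

The closest earlier result is Theorem 4.2 of Yata et al. (2018). Their two-stage procedure uses the extended cross-data-matrix (ECDM) statistic and takes about

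$$C=2(z_\alpha+z_\beta)\mathrm{tr}(\Sigma^2)/\Delta_L=(z_\alpha+z_\beta)(n_0+2\theta) \tag{1.3}$$

observations. They obtained the required size and power under (A-ii), for $\Delta_L\to\infty$, bounded $\theta$, and a pilot size restricted in terms of the unknown $C$.

For fixed samples, tests were developed by Chen et al. (2010), Wang and Yao (2013) and Ishii et al. (2021), among others. Cai and Ma (2013) found the optimal separation rate for Gaussian identity testing, and Butucea and Zgheib (2016) found sharp constants over ellipsoids. Hansen et al. (2026) obtained a Gaussian limit experiment and the power envelope for dense alternatives when $p/n$ has a positive finite limit. These results do not allow data-dependent stopping. Dörnemann and Dette (2021) monitor sphericity over time, and Cai et al. (2026) and Li et al. (2026) give time-uniform tests based on U-statistics. To our knowledge, the smallest expected sample size for (1.2) has not been determined.

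We improve the theorem of Yata et al. (2018) in two ways.

1. We give a test that is valid under (A-i) alone, for unbounded $\theta$, with an explicit pilot size, and without requiring $\Delta_L\to\infty$ (Theorem 3.1). A new calibration is needed, because normal critical values can give too large a size under (A-i) (Proposition 3.1).
2. We show that, under (A-ii), the minimax expected sample size over $\theta\in\Theta$ is $\{v_\Theta+o(1)\}n_0$ for every fixed nonempty $\Theta\subset[0,\infty)$, with $v_\Theta$ defined in (4.1) (Theorems 4.1 and 4.2). The lower bound covers all sequential tests and places no restriction on $p/n_0$. Always $v_\Theta<z_\alpha+z_\beta$.

As $\alpha,\beta\to0$, the optimal constant is asymptotic to $z_\beta$ under $H_0$ and to $z_\alpha$ under $H_1$, whereas (1.3) pays their sum. The test of Theorem 3.1 attains these two asymptotic values under (A-i) alone. For fixed $\alpha,\beta$, we do not determine the exact constant over the whole class (A-i).

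Section 2 introduces the statistic, and Section 3 gives the test. Section 4 treats optimality. Section 5 gives an application to spiked noise, and Section 6 compares the constants numerically. All proofs are in the Appendix.

## 2. SEQUENTIAL ESTIMATION OF THE SPHERICITY MEASURE

Let $\langle A,A'\rangle=\mathrm{tr}(A^TA')$, and let $\Pi$ be the orthogonal projection onto symmetric matrices of trace zero. Put $D_{ij}=\Pi\{(x_i-x_j)(x_i-x_j)^T\}/2$, so that $E(D_{ij})=\Sigma_*$. For $n\ge4$ define

$$T_n=\mathrm{ave}\,\langle D_{ij},D_{kl}\rangle, \tag{2.1}$$

where "ave" is the average over distinct indices in $\{1,\dots,n\}$. This is a U-statistic of the kind used by Chen et al. (2010). It is invariant under translations and rotations, and $E(T_n)=\Delta$.

For $\nu>0$, put $t_n=X_n=0$ when $n\le3$, and otherwise

$$t_n=\frac{n(n-1)}{\nu^2},\qquad X_n=\frac{t_nT_n}{\Delta_L}. \tag{2.2}$$

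Let $Q_n=\sum_{j\le n}(X_j-X_{j-1})^2$. In this section $\nu$ is nonrandom and $\nu/n_0\to1$. Let $\mathcal F_n$ be generated by $x_1,\dots,x_n$ and any independent randomization.

Under $\mathsf P_\theta$, let $B(t)$ be a Brownian motion with drift $\theta$ and unit variance. Put $\zeta=(x_1-\mu)^T(x_2-\mu)/(\sigma\sqrt p)$ and consider the condition

**(A-iv)** $E\{\zeta^4I(\zeta^4>n_0)\}\to0$.

**Lemma 2.1.** *Assume (A-i) and $\theta\to\theta_0<\infty$. Then (A-ii) implies (A-iv). Under (A-iv), if $t_{n_i}\to s_i$ with $0<s_1<\dots<s_k<\infty$, then*

$$(X_{n_1},\dots,X_{n_k})\Rightarrow(B(s_1),\dots,B(s_k))\quad\text{under }\mathsf P_{\theta_0}.$$

*The vector $(X_{n_l}-X_{n_i})_{l>i}$ keeps its limit law after conditioning on events in $\mathcal F_{n_i}$ whose probabilities are bounded away from zero.*

Without (A-iv), $X_n$ can have large jumps. They are asymptotically all upward, because the statistic is built from squared inner products. Two Brownian crossing bounds therefore survive, provided that the upper one uses $Q_n$ and the lower one uses $t_n$.

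**Lemma 2.2.** *Assume (A-i), $\theta=O(1)$ and $\bar n=O(n_0)$. For each $x>0$,*

$$P\Big\{\max_{n\le\bar n}(X_n-\theta t_n-Q_n/2)\ge x\Big\}\le e^{-x}+o(1),$$

$$P\Big\{\max_{n\le\bar n}(\theta t_n-X_n-t_n/2)\ge x\Big\}\le e^{-x}+o(1).$$

The proof uses exponential supermartingales of a type familiar from self-normalization; see Bercu and Touati (2008) and Delyon (2009).

## 3. NEW TEST PROCEDURE FOR (1.2)

Fix $a,b,\bar t>0$ and put $m=\lceil(p/\Delta_L)^{1/2}\rceil$. The following procedure is a modification of the test of Wald (1945).

**Step 1.** Take pilot observations $y_1,\dots,y_{4m}$. From them compute $T_{4m}$ and $\hat\sigma$, the trace of the sample covariance matrix divided by $p$. If $T_{4m}\ge\hat\sigma^2p$, stop and reject $H_0$. Otherwise set $\nu=2\hat\sigma^2p/\Delta_L$.

**Step 2.** Take new observations $x_1,x_2,\dots$ one at a time and compute (2.2). Stop as soon as one of the following rules applies, giving priority to the earlier rule.

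- If $X_n-Q_n/2\ge b$, reject $H_0$.
- If $X_n-t_n/2\le-a$, accept $H_0$.
- If $t_n\ge\bar t$, reject $H_0$ when $X_n>t_n/2$ and accept it otherwise.

Let $N$ be the total number of observations, including the pilot.

**Theorem 3.1.** *Assume (A-i). Then $E(N)/n_0\le\bar t^{1/2}+o(1)$. If $\theta\to0$, in particular under $H_0$, then*

$$P(\text{reject})\le e^{-b}+4/\bar t+o(1),\qquad E(N)/n_0\le(2a)^{1/2}+o(1).$$

*If $\theta\ge1$, whether bounded or not, then*

$$P(\text{accept})\le e^{-a}+4/\bar t+o(1),\qquad E(N)/n_0\le\Big(\frac{2b+1}{2\theta-1}\Big)^{1/2}+o(1).$$

*Hence the test is valid under (A-i) whenever*

$$e^{-b}+4/\bar t\le\alpha\quad\text{and}\quad e^{-a}+4/\bar t\le\beta. \tag{3.1}$$

The next result shows that (A-ii) cannot simply be replaced by (A-i) in the theory based on normal critical values.

**Proposition 3.1.** *For every sufficiently small $\alpha$ there are, along a sequence $p\to\infty$, populations satisfying (A-i) with $\Sigma=I_p$ and uniformly bounded coordinates, and sample sizes $n\asymp p^{1/2}$, such that*

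$$\liminf P\{nT_n/(2p)>z_\alpha\}\ge1/(150z_\alpha^2)>\alpha.$$

*The same lower bound holds for the size of the fixed-sample ECDM test of Yata et al. (2018).*

## 4. MINIMAX EXPECTED SAMPLE SIZE

A *Brownian $(\alpha,\beta)$-test* is a possibly randomized sequential test based on $B$ that rejects with probability at most $\alpha$ when $\theta=0$, and at least $1-\beta$ for every $\theta\ge1$. Denote its stopping time by $\tau$. By (2.2), time $t$ corresponds to about $n_0\sqrt t$ observations. For a nonempty set $\Theta\subset[0,\infty)$, not depending on $p$, we therefore define

$$v_\Theta=\inf\ \sup_{\theta\in\Theta}\mathsf E_\theta\sqrt\tau, \tag{4.1}$$

where the infimum is over all Brownian $(\alpha,\beta)$-tests. The choices $\{0\}$ and $[1,\infty)$ correspond to $H_0$ and $H_1$. The choice $[0,\infty)$ gives the criterion of Kiefer and Weiss (1957).

**Theorem 4.1.** *Let $N$ be the sample size of any sequential procedure, possibly randomized, that is valid for the populations $N_p(0,\Sigma)$ with $\sigma=1$. Then*

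$$\liminf_{p\to\infty}\ \sup_{\Sigma:\ \sigma=1,\ \theta\in\Theta}E(N)/n_0\ \ge\ v_\Theta .$$

The bound thus holds even when $\mu$ and $\sigma$ are known. For Brownian limits of sequential likelihood ratios in regular models, see Hall and Loynes (1977) and Adusumilli (2023).

Call a Brownian test *regular* if it has the following three properties.

- It stops at one of finitely many times $0<s_1<\dots<s_k$.
- At $s_i$, its probabilities of accepting, rejecting and continuing are continuous functions of $B(s_1),\dots,B(s_i)$.
- It rejects at $s_1$ whenever $B(s_1)$ is sufficiently large.

**Lemma 4.1.** *Let $0<\varepsilon<\min(\alpha,\beta)/8$. For every Brownian $(\alpha+\varepsilon,\beta+\varepsilon)$-test with stopping time $\tau$, there is a regular $(\alpha,\beta)$-test with $\mathsf E_\theta\sqrt{\tau'}\le\mathsf E_\theta\sqrt\tau+K\varepsilon$ for all $\theta\ge0$. Here $K$ depends only on $\alpha$ and $\beta$.*

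We wish to run such a test on $X_n$ without losing validity under (A-i). For bounded $\theta$, (A-i) forces $E(\zeta^4)\to3$. A *truncated* fourth moment close to $3$ therefore certifies (A-iv), in the spirit of Raikov's theorem (see Hall and Heyde, 1980).

Let $\bar y_{(3)}$ and $\bar y_{(4)}$ be the means of the third and fourth blocks of $m$ pilot observations. Centering the two factors independently, as in Yata and Aoshima (2010), put

$$\hat\zeta_i=\frac{(y_i-\bar y_{(3)})^T(y_{m+i}-\bar y_{(4)})}{\hat\sigma\sqrt p},\qquad \hat\kappa=\frac1m\sum_{i=1}^m\min(\hat\zeta_i^4,\sqrt m).$$

Fix a regular $(\alpha,\beta)$-test and constants satisfying (3.1). Keep Step 1 and continue as follows.

**Step 2′.** If $\hat\kappa<3-\min(m,p)^{-1/9}$, perform Step 2. Otherwise take new observations and run the regular test with $X_{n_i}$ in place of $B(s_i)$, where $n_i=\lceil\nu\sqrt{s_i}\,\rceil$.

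**Theorem 4.2.** *(i) This procedure is valid under (A-i), and its size bound holds whenever $\theta\to0$. Under (A-ii),*

$$E(N)/n_0\le\mathsf E_\theta\sqrt\tau+o(1).$$

*(ii) For each $\Theta$, the regular test can be chosen depending on $p$ so that the procedure is valid under (A-i) and*

$$E(N)/n_0\le v_\Theta+o(1)$$

*along every sequence satisfying (A-ii) with $\theta\in\Theta$.*

Gaussian populations satisfy (A-ii), so Theorems 4.1 and 4.2 identify $v_\Theta$ as the exact minimax constant. We have no closed form for it, but we can bound it. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Proposition 4.1.** *For every $\Theta$, $v_\Theta<z_\alpha+z_\beta$. Moreover,*

$$(1-\alpha-\beta)z_\beta+\phi(z_\beta)-\phi(z_\alpha)\le v_{\{0\}}\le\Big\{2(1-\alpha)\log\frac{1-\alpha}\beta+2\alpha\log\frac\alpha{1-\beta}\Big\}^{1/2}.$$

*The same bounds with $\alpha$ and $\beta$ interchanged hold for $v_{\{1\}}$. A single Brownian test meets both upper bounds.*

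**Corollary 4.1.** *In Theorem 3.1 take $a=\log(2/\beta)$, $b=\log(2/\alpha)$ and $\bar t=8/\min(\alpha,\beta)$. The test is valid under (A-i), and as $\alpha,\beta\to0$ its limiting bounds satisfy*

$$(2a)^{1/2}\sim v_{\{0\}}\sim z_\beta,\qquad(2b+1)^{1/2}\sim v_{[1,\infty)}\sim z_\alpha .$$

## 5. APPLICATION TO SPIKED NOISE

Suppose that $\lambda_{k+1}=\dots=\lambda_p$ for a fixed $k$. Let $\lambda_L\to\infty$ with $\lambda_L^2=o(p)$, and set $\Delta_L=\lambda_L^2-\lambda_L^{3/2}$.

**Corollary 5.1.** *Assume (A-i) and (3.1). The procedures of Theorems 3.1 and 4.2(i) reject with probability at most $\alpha+o(1)$ if $\lambda_1=O(1)$, and at least $1-\beta+o(1)$ if $\lambda_1\ge\lambda_L$.*

The corresponding result of Yata et al. (2018) assumes Gaussian data and bounded $\theta$, which means $\lambda_1=O(\lambda_L)$. We claim no optimality within this smaller model, where other eigenvalue statistics carry further information (Onatski et al., 2013).

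## 6. NUMERICAL COMPARISON

Table 1 evaluates the proved bounds; it is not a simulation. For Theorem 4.2 we use a regular approximation to Wald's test. For Theorem 3.1 we take $\bar t$ sufficiently large, with equality in (3.1). The first two rows are the designs studied by Yata et al. (2018).

**Table 1.** Upper bounds for $\limsup E(N)/C$, rounded upward.

| $(\alpha,\beta)$ | Theorem 4.2, (A-ii), $\theta=0$ | Theorem 4.2, (A-ii), $\theta=1$ | Theorem 3.1, (A-i), $\theta=0$ | Theorem 3.1, (A-i), $\theta=1$ |
|---|---|---|---|---|
| (0.01, 0.2) | 0.56 | 0.80 | 0.57 | 1.01 |
| (0.05, 0.1) | 0.69 | 0.75 | 0.74 | 0.91 |
| (0.001, 0.001) | 0.61 | 0.61 | 0.61 | 0.63 |

## A. APPENDIX

We write $K$ for constants that do not depend on $p$ or $n$. After translating and rescaling the data, and rescaling $\Delta_L$, we may take $\mu=0$ and $\sigma=1$. Then $\mathrm{tr}(\Sigma^2)=p+\Delta$, $\Delta/p=2\theta/n_0$ and $m\asymp n_0^{1/2}$. Put $\omega=(1+\Delta)/p$. We have $\lambda_1^2\le(1+\sqrt\Delta)^2\le2p\omega$, and $\omega=O(p^{-1}+n_0^{-1})$ when $\theta$ is bounded.

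Define

$$V_i=\Pi(x_ix_i^T)-\Sigma_*,\qquad Z_{ij}=\Pi(x_ix_j^T),\qquad h_{ij}=\langle V_i,V_j\rangle/p,$$

$$\xi_j=\frac{n_0}{\nu^2}\sum_{i<j}h_{ij},\qquad M_n=\sum_{j\le n}\xi_j,\qquad[M]_n=\sum_{j\le n}\xi_j^2,\qquad R_n=X_n-\theta t_n-M_n.$$

The process $M_n$ is a martingale. Changing $\nu$ from $n_0$ to a nonrandom $n_0\{1+o(1)\}$ multiplies $t_n$, $X_n$, $\xi_j$ and $R_n$ by a common factor tending to one. This affects none of the estimates, so we compute with $\nu=n_0$.

On symmetric matrices, define the operators $\mathcal CA=\Sigma A\Sigma$ and $\mathcal G_rA=(\gamma_r^TA\gamma_r)\gamma_r\gamma_r^T$. Let $\eta_r=\mathrm{Var}(w_{rj}^2)$. Under (A-i),

$$\mathrm{Var}(x_1^TAx_1)=2\,\mathrm{tr}\{(\Sigma A)^2\}+\sum_r(\eta_r-2)(\gamma_r^TA\gamma_r)^2\le K\,\mathrm{tr}\{(\Sigma A)^2\}. \tag{A.1}$$

So $V_1$ has covariance operator

$$\mathcal V=\Pi\Big\{2\mathcal C+\sum_r(\eta_r-2)\mathcal G_r\Big\}\Pi\preceq K\,\Pi\mathcal C\Pi,$$

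while $Z_{12}$ has covariance operator $\Pi\mathcal C\Pi$. If two independent centered matrices have covariance operators $\mathcal A$ and $\mathcal B$, their inner product has second moment $\mathrm{Tr}(\mathcal{AB})\le\|\mathcal A\|_{HS}\|\mathcal B\|_{HS}$. Also $\|\mathcal C\|_{HS}\le p+\Delta$.

For a process $H$ with $H_0=0$, write $\|H\|_n^2=E\max_{j\le n}H_j^2+\sum_{j\le n}E(H_j-H_{j-1})^2$.

**Lemma A.1.** *Assume (A-i), and let $n\ge4$ and $u=n/n_0$. Then $\mathrm{Var}(T_n)\le K(p+\Delta)^2/n$. If $\Delta\le2p$, then*

$$\|M\|_n^2\le Ku^2,\qquad\|R\|_n^2\le K(\omega\theta u^3+u/n_0).$$

*Proof.* Since $D_{ij}=\Sigma_*+(V_i+V_j)/2-Z_{ij}$,

$$T_n-\Delta=\mathrm{ave}\big\{\langle V_i,V_j\rangle+2\langle\Sigma_*,V_i\rangle-2\langle\Sigma_*,Z_{ij}\rangle-2\langle V_i,Z_{jk}\rangle+\langle Z_{ij},Z_{kl}\rangle\big\}.$$

Each of the five kernels has mean zero in each argument. The two that contain $\Sigma_*$ have second moments at most $K\lambda_1^2\Delta$. The others have second moments at most $K(p+\Delta)^2$. This proves the variance bound.

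Take such a kernel, of order $r$ and second moment $\varsigma^2$. Its sum $G_j$ over distinct indices up to $j$ is a martingale with $E(G_j-G_{j-1})^2\le K\varsigma^2j^{r-1}$. Let $H_j$ be $j(j-1)$ times the corresponding average for $j\ge4$, and zero otherwise. Then $H_j=c_jG_j$ with $|c_j|\le Kj^{2-r}$ and $|c_j-c_{j-1}|\le Kj^{1-r}$. Hence $E(H_j-H_{j-1})^2\le K\varsigma^2j^{3-r}$. Together with Doob's inequality on dyadic blocks, this gives

$$\|H\|_n^2\le K\varsigma^2\sum_{j\le n}j^{3-r}.$$

Now divide $H$ by $2pn_0$. The first kernel gives $M_j$ for $j\ge4$. The next two contribute at most $K\omega\theta u^3$ to $\|R\|_n^2$. The last two, and the terms $R_j=-M_j$ for $j\le3$, contribute at most $Ku/n_0$. ∎

We also have $\sum_{j\le n}(t_j-t_{j-1})^2\le Ku^3/n_0$. Thus, for bounded $\theta$ and $\bar n=O(n_0)$, Lemma A.1 and Schwarz's inequality give

$$E\max_{n\le\bar n}R_n^2\to0,\qquad E\max_{n\le\bar n}|Q_n-[M]_n|\to0. \tag{A.2}$$

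**Lemma A.2.** *Assume (A-i) and $\theta=O(1)$. Then*

$$\|\mathcal V-2\Pi\|_{HS}\le Kp\,\omega^{1/2},\qquad\zeta^2=1+h_{12}+e\ \text{ with }E(e^2)\le K\omega, \tag{A.3}$$

*and $E(\zeta^4)=3+O(\omega^{1/2})$. Under (A-ii), for every $c>0$,*

$$E\{\zeta^4I(\zeta^4>c)\}\le K(c^{-1}+\omega^{1/2}). \tag{A.4}$$

*Proof.* We have $\|\mathcal C-\mathrm{Id}\|_{HS}^2\le\sum_{i,j}(\lambda_i\lambda_j-1)^2=\Delta(2p+\Delta)$. For bounded coefficients $c_r$,

$$\Big\|\sum_rc_r\mathcal G_r\Big\|_{HS}^2\le K\sum_{r,s}(\gamma_r^T\gamma_s)^4\le K\lambda_1^2(p+\Delta)\le Kp^2\omega. \tag{A.5}$$

This proves the first part of (A.3). Since $\|2\Pi\|_{HS}^2=2p^2+O(p)$, it also gives $E(h_{12}^2)=2+O(\omega^{1/2})$. Direct expansion shows that

$$e=\|x_1\|^2\|x_2\|^2/p^2-1+\{\langle\Sigma_*,V_1+V_2\rangle+\Delta\}/p.$$

So $E(e^2)\le K\omega$ by (A.1). The formula for $E(\zeta^4)$ follows because $E(h_{12})=0$.

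Now assume (A-ii). Put $V_j^o=\Pi\sum_{r\ne s}w_{rj}w_{sj}\gamma_r\gamma_s^T$, with covariance operator $\mathcal V^o$, and put $h^o=\langle V_1^o,V_2^o\rangle/p$. The matrix $V_j-V_j^o$ is uncorrelated with $V_j^o$ and has covariance operator $\Pi\sum_r\eta_r\mathcal G_r\Pi$. By (A.5), $E(h_{12}-h^o)^2\le K\omega^{1/2}$.

The fourth power of $\langle V_1^o,A\rangle$ contains only monomials covered by (A-ii). Its expectation is therefore the same as for independent coordinates with the same marginals. For those, two applications of Burkholder's inequality give $E\langle V_1^o,A\rangle^4\le K\langle A,\mathcal V^oA\rangle^2$. Apply this first with $A=V_2^o$, and then to the eigenvectors of $\mathcal V^o$ together with Minkowski's inequality. We obtain

$$p^4E(h^o)^4\le KE\langle V_2^o,\mathcal V^oV_2^o\rangle^2\le K\|\mathcal V^o\|_{HS}^4\le Kp^4.$$

Finally, use $(x+y)^2I\{(x+y)^2>c\}\le16x^4/c+4y^2$ with $x=1+h^o$ and $y=\zeta^2-x$. ∎

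**Lemma A.3.** *Assume (A-i), $\theta=O(1)$ and $\bar n=O(n_0)$. Then*

$$E\max_{n\le\bar n}\Big|\sum_{j\le n}E(\xi_j^2\mid\mathcal F_{j-1})-t_n\Big|\to0. \tag{A.6}$$

*Moreover, $\xi_j=\xi_{j1}+\xi_{j2}+\xi_{j3}$, where*

$$\sum_{j\le\bar n}E|\xi_{j1}|^3\to0,\qquad\sum_{j\le\bar n}E(\xi_{j2}^2)\to0,\qquad\xi_{j3}\ge0.$$

*Under (A-iv), also $\sum_{j\le\bar n}E(\xi_{j3}^2)\to0$.*

*Proof.* Let $S_j=\sum_{i\le j}V_i$. By (A.3),

$$E|\langle S_j,(\mathcal V-2\Pi)S_j\rangle|\le j\,\mathrm{Tr}(|\mathcal V-2\Pi|\,\mathcal V)\le Kjp^2\omega^{1/2}.$$

The $L^2$ norm of $\|S_j\|_F^2-\sum_{i\le j}\|V_i\|_F^2$ is at most $Kjp$. Also $\|V_1+\Sigma_*\|_F=(1-1/p)^{1/2}\|x_1\|^2$, so (A.1) gives $\|V_1\|_F/p\to1$ in $L^2$. Therefore

$$\sup_jE\big|\langle S_j,\mathcal VS_j\rangle/(jp^2)-2\big|\to0.$$

Since $E(\xi_j^2\mid\mathcal F_{j-1})=\langle S_{j-1},\mathcal VS_{j-1}\rangle/(pn_0)^2$, this proves (A.6). The case $j=1$ of the display shows that $g_j=E(h_{ij}^2\mid x_j)=\langle V_j,\mathcal VV_j\rangle/p^2$ tends to $2$ in $L^1$.

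Put $c=n_0^{3/4}$ and $I_j=I(g_j\le8)$. Split $h_{ij}=h_{ij}^0+h_{ij}^-+h_{ij}^+$ according to whether $|h_{ij}|\le c$, $h_{ij}<-c$ or $h_{ij}>c$. A bar denotes subtraction of the conditional mean given $x_j$. Define

$$\xi_{j1}=\frac{I_j}{n_0}\sum_{i<j}\bar h_{ij}^0,\qquad\xi_{j3}=\frac{I_j}{n_0}\sum_{i<j}h_{ij}^+,$$

$$\xi_{j2}=(1-I_j)\xi_j+\frac{I_j}{n_0}\sum_{i<j}\big\{\bar h_{ij}^--E(h_{ij}^+\mid x_j)\big\}.$$

Given $x_j$, the summands are i.i.d. Hence $E(\xi_{j1}^2)\le8j/n_0^2$ and $E(\xi_{j1}^4)\le K(jc^2+j^2)/n_0^4$. Schwarz's inequality gives the claim for $\xi_{j1}$.

Since $I_jE(h_{ij}^+\mid x_j)\le8/c$,

$$\sum_{j\le\bar n}E(\xi_{j2}^2)\le K\big[E\{g_1I(g_1>8)\}+E(h_{12}^-)^2+n_0/c^2\big].$$

This tends to zero, because $\zeta^2\ge0$ and (A.3) imply $(h_{12}^-)^2\le4e^2$ for $c\ge2$. Similarly,

$$\sum_{j\le\bar n}E(\xi_{j3}^2)\le K\{E(h_{12}^+)^2+n_0/c^2\}.$$

Here $(h_{12}^+)^2\le4\zeta^4I(\zeta^2>c/2)+4e^2$, and the mean of the right side tends to zero under (A-iv). ∎

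Put $\chi(y)=\min(|y|^3,y^2)$, $y_+=\max(y,0)$ and $y_-=\max(-y,0)$. Since $\chi(|x|+|y|)\le8|x|^3+4y^2$, Lemma A.3 yields

$$\sum_{j\le\bar n}E\chi\{(\xi_j)_-\}\to0,\qquad\text{and under (A-iv)}\quad\sum_{j\le\bar n}E\chi(\xi_j)\to0. \tag{A.7}$$

In particular, $E\max_{j\le\bar n}(\xi_j)_-\to0$.

***Proofs of Lemmas 2.1 and 2.2.*** By (A.4), (A-ii) implies (A-iv). Under (A-iv), (A.6) and (A.7) supply the conditional variance and Lindeberg conditions of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). The Cramér–Wold device and (A.2) give the stated limit.

Conditioning on an event in $\mathcal F_{n_i}$ preserves the martingale property after $n_i$. If the event has probability bounded away from zero, it also preserves convergence in probability. This proves Lemma 2.1.

For Lemma 2.2, put $\tilde y=\max\{-1,\min(y,1)\}$. For all real $y$,

$$e^{y-y^2/2}\le1+y+\chi(y_-),\qquad e^{-\tilde y}\le1-y+y^2/2+\chi(y_-).$$

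The first inequality is standard for $y\ge0$. For $y=-x<0$ it follows from

$$e^{-x-x^2/2}\le\frac1{1+x+x^2}=1-x+\frac{x^3}{1+x+x^2}.$$

The second follows from Taylor's formula on $[-1,1]$. Outside that interval its right side increases with $|y|$, while its left side is constant.

Let $W_n=\sum_{j\le n}E[\chi\{(\xi_j)_-\}\mid\mathcal F_{j-1}]$. The two inequalities show that

$$\exp(M_n-[M]_n/2-W_n)\quad\text{and}\quad\exp\Big\{-\sum_{j\le n}\tilde\xi_j-\frac12\sum_{j\le n}E(\xi_j^2\mid\mathcal F_{j-1})-W_n\Big\}$$

are supermartingales starting at one. By (A.7), $W_{\bar n}=o_P(1)$. Ville's inequality for the first process, with (A.2), proves the first bound of the lemma.

With probability tending to one, no $\xi_j$ with $j\le\bar n$ is below $-1$. On that event $M_n\ge\sum_{j\le n}\tilde\xi_j+J_n$, where $J_n=\max_{j\le n}(\xi_j-1)_+$. Ville's inequality and (A.6) then give

$$P\Big\{\max_{n\le\bar n}(J_n-M_n-t_n/2)\ge x\Big\}\le e^{-x}+o(1). \tag{A.8}$$

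Since $J_n\ge0$, this and (A.2) prove the second bound. ∎

***Proof of Theorem 3.1.*** We begin with the pilot. The estimator $\hat\sigma$ is a U-statistic with kernel $\|y_1-y_2\|^2/(2p)$, whose second moment is bounded for every $\Sigma$ by (A.1). Hence $E(\hat\sigma-1)^2\le K/m$ and $\nu/n_0\to1$ in $L^1$. As $N\le4m+\nu\bar t^{1/2}+4$ and $m=o(n_0)$, the ratio $N/n_0$ is uniformly integrable, and the first assertion follows.

By Lemma A.1, $T_{4m}=\Delta+o_P(p+\Delta)$. So Step 1 rejects with probability tending to one if $\Delta>2p$, and tending to zero if $\theta$ is bounded. If $\hat\sigma=0$, then $T_{4m}=0$ and Step 1 rejects, so Step 2 always has $\nu>0$.

The theorem is now proved when $\Delta>2p$. Passing to subsequences, we may assume that $\Delta\le2p$, that is, $\theta\le n_0$, and that $\theta$ converges in $[0,\infty]$. The new observations are independent of the pilot. Conditioning on the pilot, it suffices to treat nonrandom $\nu$ with $\nu/n_0\to1$. Let $N'$ be the sample size of Step 2, and let $\bar n=\min\{n:t_n\ge\bar t\}$.

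*Errors for bounded $\theta$.* If $\theta\to0$, Lemma 2.2 bounds the probability of crossing the rejection boundary by $e^{-b}+o(1)$. If $\theta\ge1$, crossing the acceptance boundary implies $\theta t_n-X_n-t_n/2\ge a$, which has probability at most $e^{-a}+o(1)$. A wrong decision by the third rule requires $|M_{\bar n}|\ge\bar t/2+o_P(1)$. Since $E(M_{\bar n}^2)\to\bar t$, this has probability at most $4/\bar t+o(1)$.

*Sample size for bounded $\theta$.* Optional stopping, (A.2) and (A.6) give

$$E(X_{N'})=\theta E(t_{N'})+o(1),\qquad E(Q_{N'})=E(t_{N'})+o(1).$$

No boundary has been crossed at time $N'-1$. The largest downward increment of $X_n-t_n/2$ has mean $o(1)$, by (A.2) and (A.7). Thus

$$(\theta-1/2)E(t_{N'})\ge-a+o(1).$$

Every increment of $X_n-Q_n/2$ has the form $y-y^2/2\le1/2$. Thus

$$(\theta-1/2)E(t_{N'})\le b+1/2+o(1).$$

Both sample size bounds follow from $N'\le\nu t_{N'}^{1/2}+1$ and Jensen's inequality.

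*The case $\theta\to\infty$.* Take $n=\lceil n_0\{(b+1)/\theta\}^{1/2}\rceil$ and $u=n/n_0$. Then $n\to\infty$, $u\to0$, $\theta t_n\to b+1$ and $\theta^2u^3/n_0\le\theta u^3\to0$. Since $\omega\le3$, Lemma A.1 gives $\max_{j\le n}|X_j-\theta t_j|=o_P(1)$ and $Q_n=o_P(1)$. So, with probability tending to one, the acceptance boundary is not reached by time $n$ and the test has rejected by then. Also $E(N')/n_0\to0$, because $N'/n_0$ is bounded. ∎

***Proof of Proposition 3.1.*** We use quadratic phases, as in the mutually unbiased bases of Wootters and Fields (1989). Let $\ell$ be an odd prime, let $p=\ell^2$, and index the coordinates by $r\in\mathbb F_\ell^2$. Choose $f$ uniformly among the $\ell^5$ polynomials in two variables of degree at most two with no constant term. Independently choose $\varphi$ uniformly on $[0,2\pi)$. With $\mathrm i^2=-1$, put

$$\psi_r=\exp\{\mathrm i\varphi+2\pi\mathrm if(r)/\ell\},\qquad w_r=\sqrt2\,\mathrm{Re}\,\psi_r,\qquad\Gamma=I_p .$$

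Moments with unequal numbers of factors $\psi$ and $\bar\psi$ vanish, and $E(\psi_r\bar\psi_s)=I(r=s)$. Next, $E(\psi_r\psi_s\bar\psi_t\bar\psi_u)$ vanishes unless $r+s=t+u$ and $rr^T+ss^T=tt^T+uu^T$. These equations force $r-s=\pm(t-u)$, hence $\{r,s\}=\{t,u\}$. So all moments up to order four are those of independent uniform phases. Thus $\Sigma=I_p$, (A-i) holds, and $\eta_r=1/2$.

Let $G(f)=\ell^{-1}\sum_re^{2\pi\mathrm if(r)/\ell}$. Then

$$\zeta=\mathrm{Re}\{e^{\mathrm i(\varphi_1-\varphi_2)}G(f_1-f_2)\}+\mathrm{Re}\{e^{\mathrm i(\varphi_1+\varphi_2)}G(f_1+f_2)\},$$

where $f_1-f_2$ and $f_1+f_2$ are independent and uniform. A quadratic Gauss sum in one variable has modulus $\sqrt\ell$. Hence $|G(f)|=1$ when the quadratic part is nondegenerate, which has probability $1-o(1)$. Also $|G(f)|=\sqrt\ell$ for the $(\ell+1)(\ell-1)\ell$ polynomials $c_1L^2+c_2L$ with $L$ a nonzero linear form and $c_1\ne0$. The squared cosine of a uniform angle exceeds $1/2$ with probability $1/2$. Therefore

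$$P(\zeta^2>\ell/3)\ge\{1/2+o(1)\}\ell^{-2}.$$

On the other hand, $E(\zeta^4\mid x_1)\le3\|x_1\|^4/p^2\le12$, so $P(\zeta^2>\ell/3\mid x_1)\le108\ell^{-2}$.

Put $\varepsilon=1/(5z_\alpha)$ and $n=n_0=\lceil\varepsilon\ell\rceil$. Let $\mathcal E$ be the event that $(x_i^Tx_j)^2/p>\ell/3$ for some $i<j\le n$. Bonferroni's inequality gives

$$\liminf P(\mathcal E)\ge\varepsilon^2/4-1458\varepsilon^4.$$

Here $\mathcal V\preceq2\Pi$, so $g_j\le8$ always. Also $h_{ij}\ge(x_i^Tx_j)^2/p-4$. On $\mathcal E$, the decomposition in Lemma A.3 therefore gives $J_n\ge1/(3\varepsilon)-1+o_P(1)$. Apply (A.8) with $x=1/(12\varepsilon)$. Outside an event of probability $e^{-x}+o(1)$, the event $\mathcal E$ implies

$$nT_n/(2p)=M_n+o_P(1)\ge1/(4\varepsilon)-3/2+o_P(1).$$

For small $\alpha$ we have $1/(4\varepsilon)-3/2>z_\alpha$ and $\varepsilon^2/4-1458\varepsilon^4-e^{-x}\ge\varepsilon^2/6=1/(150z_\alpha^2)>\alpha$.

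Finally, let $T_n'$ be the ECDM statistic. It is unbiased for $\Delta$ for every finitely supported population. Its average over permutations of the sample is thus $T_n$, by uniqueness of symmetric unbiased estimators (Halmos, 1946). Under (A-i) and $\Sigma=I_p$, Lemmas 2.2 and 2.3 of Yata et al. (2018) give $U_n/p\to1$ in probability for their normalizer $U_n$, and $\mathrm{Var}(T_n')\sim4p^2/n^2$. By (A.2) and (A.6), $\mathrm{Var}(T_n)\sim4p^2/n^2$ as well. Hence

$$E(T_n'-T_n)^2=\mathrm{Var}(T_n')-\mathrm{Var}(T_n)=o(p^2/n^2),$$

and the preceding argument applies to their test statistic $nT_n'/(2U_n)$. ∎

***Proof of Lemma 4.1.*** We modify the test in four steps.

First, with probability $8\varepsilon/\min(\alpha,\beta)$, replace it by the fixed-time test with errors $\alpha/2$ and $\beta/2$. The errors become at most $\alpha-3\varepsilon$ and $\beta-3\varepsilon$. The cost $\mathsf E_\theta\sqrt\tau$ rises by at most $K\varepsilon$.

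Second, delay stopping to the next time $s_i=(i\varepsilon)^2$, $i\ge1$. If the test has not stopped by $s_k$, stop there and reject when $B(s_k)>s_k/2$. Each error rises by at most $\Phi(-k\varepsilon/2)$, which is below $\varepsilon$ for large $k$. The cost rises by at most $\varepsilon$. The bridges between the times $s_i$ are independent of the values $B(s_i)$ and have a law free of $\theta$. So they can be treated as randomization.

Third, choose $c$ with $\mathsf P_0\{B(s_1)>c\}\le\varepsilon$. Before the first decision, reject with probability $\min[1,\{B(s_1)-c\}_+]$. This adds at most $\varepsilon$ to the size, and it increases neither the other error nor the cost.

Fourth, keep this preliminary rejection and replace the remaining decision probabilities by continuous ones. For $\theta$ above a sufficiently large $\theta^*$, the preliminary rejection is so likely that any replacement changes the errors and the cost by at most $\varepsilon$. For $\theta\le\theta^*$, the likelihood ratios at time $s_k$ are bounded in $L^2(\mathsf P_0)$. The same conclusion then holds if the replacements are close enough in $L^2(\mathsf P_0)$. ∎

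For the lower bound we need a prior on $\Sigma$. Hansen et al. (2026) use a Gaussian orthogonal ensemble prior when $p\asymp n$. We use its *expected* spectrum, which permits a sharp second-moment calculation for every ratio $p/n$.

Let $W$ be a symmetric $p\times p$ matrix with independent centered normal entries on and above the diagonal, of variance $2$ on the diagonal and $1$ off it. Let $\bar D$ be the diagonal matrix of its expected ordered eigenvalues. Its spectrum is symmetric about zero, and $\|\bar D\|_{op}\le E\|W\|_{op}\le K\sqrt p$. Each eigenvalue of $W$ has variance at most $2$, by the Gaussian Poincaré inequality. Hence

$$\|\bar D\|_F^2\ge p(p+1)-2p=p(p-1).$$

For fixed $\theta\ge0$, put $A=d\bar D$, where $d\ge0$ is chosen so that $\|A\|_F^2=\theta\Delta_L$. Then $\rho=\|A\|_{op}$ satisfies $\rho^2=O(1/n_0)$. Draw $U$ from Haar measure on $SO(p)$, and then sample from $N_p(0,I_p+UAU^T)$. Every such population has $\sigma=1$ and $\Delta=\theta\Delta_L$. Let $\bar P_\theta$ be the mixture law, and let $L_n$ be its likelihood ratio with respect to $\bar P_0$ on $\mathcal F_n$.

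**Lemma A.4.** *If $t_n\to t\in(0,\infty)$, then $\limsup\bar E_0(L_n^2)\le e^{\theta^2t}$, and $L_n-\exp(\theta X_n-\theta^2t/2)\to0$ in $\bar P_0$-probability.*

*Proof.* Gaussian integration, as in Cai and Ma (2013), gives $\bar E_0(L_n^2)=E(e^{nF})$, where

$$F=-\tfrac12\log\det(I_p-AUAU^T)=F_1+F_2,$$

$$F_1=\tfrac12\mathrm{tr}(AUAU^T),\qquad F_2=\sum_{k\ge2}\frac{\mathrm{tr}\{(AUAU^T)^k\}}{2k}.$$

*The term $F_1$.* We can write $W=UDU^T$, with the ordered spectrum $D$ independent of $U$. Then $E(W\mid U)=U\bar DU^T$. For fixed $c>0$, Jensen's inequality gives

$$E(e^{cnF_1})\le E\,e^{cnd\,\mathrm{tr}(AW)/2}=e^{c^2n^2d^2\Delta/4}\le e^{c^2\theta^2t+o(1)}. \tag{A.9}$$

*The mean of $F_2$.* Since $\mathrm{tr}(A)=0$, we have $E(F_1)=0$. So $E(F_2)=E(F)\le\log\bar E_0(L_1^2)$.

The ratio $L_1$ is a square-integrable function of $y=\|x_1\|^2/2$. Expand it in the Laguerre polynomials defined by

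$$\sum_k\mathcal L_k(y)r^k=(1-r)^{-p/2}e^{-yr/(1-r)}.$$

Under $\bar P_0$ they form an orthogonal basis with squared norms $(p/2)_k/k!$, where $(\cdot)_k$ is the rising factorial. Under $\bar P_\theta$, and for small $r$, the generating function has mean

$$\det(I_p+rA)^{-1/2}=\prod_{i\le p/2}(1-r^2A_{ii}^2)^{-1/2}.$$

Its coefficients are nonnegative and bounded by those of $(1-r^2\rho^2)^{-p/4}$. Parseval's identity and $\{(p/4)_j\}^2\le(p/2)_{2j}$ give

$$\bar E_0(L_1^2)\le\sum_j\rho^{4j}\frac{\{(p/4)_j\}^2(2j)!}{(j!)^2(p/2)_{2j}}\le\sum_j\binom{2j}j\rho^{4j}=(1-4\rho^4)^{-1/2}.$$

Thus $E(F_2)\le K\rho^4$.

*The fluctuation of $F_2$.* As a function of $U$, $\mathrm{tr}\{(AUAU^T)^k\}$ is $2k\rho^{2k}\sqrt p$-Lipschitz in the Frobenius norm. So $F_2$ is $2\rho^4\sqrt p$-Lipschitz for large $p$. An $L$-Lipschitz function $f$ on $SO(p)$ satisfies $Ee^{s(f-Ef)}\le e^{Ks^2L^2/p}$, with $K$ universal (Meckes, 2019, Chapter 5). Hence, for fixed $c'>0$,

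$$E(e^{c'nF_2})\le\exp(Kn\rho^4+Kn^2\rho^8)\to1.$$

Combine this with (A.9) by Hölder's inequality, with $1/c+1/c'=1$, and let $c\downarrow1$. This proves the first assertion.

*Identification of $L_n$.* Put $g(x)=e^{\theta x-\theta^2t/2}$ and $g_k=\min(g,k)$, and let $Y\sim N(0,t)$. By Lemma 2.1 and rotation invariance, $X_n\Rightarrow Y$ under $\bar P_0$ and $X_n\Rightarrow Y+\theta t$ under $\bar P_\theta$. Consequently,

$$\bar E_0\{L_ng_k(X_n)\}\to E\{g_k(Y+\theta t)\}=E\{g(Y)g_k(Y)\}.$$

Since $E\{g(Y)^2\}=e^{\theta^2t}$, expanding the square gives

$$\limsup\bar E_0\{L_n-g_k(X_n)\}^2\le E\{g(Y)-g_k(Y)\}^2.$$

Letting $k\to\infty$ proves the second assertion. ∎

***Proof of Theorem 4.1.*** Let $w$ be the lower limit in the theorem. We may assume that $w<\infty$, and we pass to a subsequence attaining it. Fix a small $\varepsilon>0$, and choose $k$ with $\Phi(-k\varepsilon/2)\le\varepsilon$. Put $n_i=\lceil i\varepsilon n_0\rceil$ and $s_i=(i\varepsilon)^2$ for $1\le i\le k$.

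Delay the decision of the given procedure to the next $n_i$. If it has not stopped by $n_k$, stop there and reject when $X_{n_k}>s_k/2$. The sample size rises by at most $\varepsilon n_0+1$. By Lemma 2.1, the error is at most $\alpha+\varepsilon+o(1)$ under $\bar P_0$, and at most $\beta+\varepsilon+o(1)$ under $\bar P_\theta$ for each fixed $\theta\ge1$.

Let $I_{i\delta}$ indicate that the modified procedure stops at $n_i$ with decision $\delta$. Along a further subsequence, under $\bar P_0$,

$$\big((X_{n_i}),(I_{i\delta})\big)\Rightarrow\big((B(s_i)),(I_{i\delta}^*)\big).$$

By the last assertion of Lemma 2.1, the increments of $B$ after $s_i$ are independent of $(B(s_1),\dots,B(s_i),I_{i\delta}^*)$. Hence

$$f_{i\delta}=E\{I_{i\delta}^*\mid B(s_1),\dots,B(s_k)\}$$

depends only on $B(s_1),\dots,B(s_i)$. These functions are nonnegative and sum to one. They define a Brownian test: on reaching $s_i$, stop with decision $\delta$ with probability $f_{i\delta}/(1-\sum_{l<i}\sum_{\delta'}f_{l\delta'})$.

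By Lemma A.4, $L_{n_k}$ is uniformly integrable. Along the same subsequence, for every fixed $\theta\ge0$,

$$\bar E_\theta(I_{i\delta})=\bar E_0(L_{n_k}I_{i\delta})\to E\{e^{\theta B(s_k)-\theta^2s_k/2}I_{i\delta}^*\}=\mathsf E_\theta(f_{i\delta}).$$

So we have constructed a Brownian $(\alpha+\varepsilon,\beta+\varepsilon)$-test. An average over $U$ is at most the supremum over $\Sigma$, so this test has $\mathsf E_\theta\sqrt\tau\le w+\varepsilon$ for all $\theta\in\Theta$. Lemma 4.1 gives $v_\Theta\le w+K\varepsilon$. Let $\varepsilon\to0$. ∎

***Proof of Theorem 4.2.*** The ratio $N/n_0$ is again uniformly integrable. As in the proof of Theorem 3.1, we may assume that $\Delta\le2p$ and that $\theta$ converges.

Suppose first that $\theta\to\infty$. By Lemma A.1, $X_{n_1}=\theta t_{n_1}+O_P(\sqrt\theta)\to\infty$ in probability. So the regular test rejects at its first look with probability tending to one, at cost $\sqrt{s_1}\le\mathsf E_\theta\sqrt\tau$. Step 2 also rejects with probability tending to one, using $o(n_0)$ observations on average. Part (i) holds whichever rule is selected.

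Now let $\theta$ be bounded. The function $f(x)=\min(x^4,\sqrt m)$ is $4m^{3/8}$-Lipschitz, and $|f(cx)-f(x)|\le|c^4-1|f(x)$. There are three sources of error in $\hat\kappa$.

- Centering changes $y_i^Ty_{m+i}/\sqrt p$ by $O(m^{-1/2})$ in $L^2$.
- The scale estimate satisfies $\hat\sigma=1+O_P(m^{-1/2})$.
- The mean of $m$ independent copies of $f(\zeta)$ has variance at most $m^{-1/2}E(\zeta^4)$.

It follows that

$$\hat\kappa=Ef(\zeta)+O_P(m^{-1/8}). \tag{A.10}$$

By Lemma A.2, we may pass to a subsequence along which $Ef(\zeta)\to\kappa\le3$. If $\kappa<3$, Step 2 is selected with probability tending to one, and Theorem 3.1 gives validity. If $\kappa=3$, then

$$E\{\zeta^4I(\zeta^4>2\sqrt m)\}\le2E\{\zeta^4-f(\zeta)\}\to0,$$

so (A-iv) holds. By Lemma 2.1 and continuity of the decision probabilities, the joint law of the stopping index and the decision of the regular rule converges to its Brownian counterpart. Both rules then satisfy the error bounds conditionally on the pilot, including the size bound when $\theta\to0$. The choice between them depends only on the pilot, so the procedure is valid.

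Under (A-ii), Lemma A.2 gives $3-Ef(\zeta)=O\{\min(m,p)^{-1/2}\}$. By (A.10), the regular rule is selected with probability tending to one. The function $\theta\mapsto\mathsf E_\theta\sqrt\tau$ is continuous, so $E(N)/n_0=\mathsf E_\theta\sqrt\tau+o(1)$. This proves (i).

For (ii), Lemma 4.1 provides, for each $j$, a regular test with $\sup_{\theta\in\Theta}\mathsf E_\theta\sqrt\tau\le v_\Theta+1/j$. Part (i) holds along every sequence. It therefore holds uniformly over populations with $1/j\le\sigma\le j$ and $\max_rE(w_{r1}^4)\le j$. Choose an increasing sequence $p_j$ such that all its $o(1)$ terms are at most $1/j$ on this class when $p\ge p_j$. Use the $j$th test for $p_j\le p<p_{j+1}$. ∎

***Proof of Proposition 4.1.*** Put $t^*=(z_\alpha+z_\beta)^2$ and $c=z_\alpha\sqrt{t^*}$. For small $\delta>0$, stop at $t^*-\delta$ if $|B(t^*-\delta)-c|>\delta^{1/4}$, and otherwise stop at $t^*$. Reject when $B(\tau)>c$. The power increases with $\theta$.

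The decision differs from that of the fixed-time test only if $|B(t^*)-B(t^*-\delta)|>\delta^{1/4}$. For $\theta=0$ and $\theta=1$ this has probability $o(\delta)$. So the errors are at most $\alpha+o(\delta)$ and $\beta+o(\delta)$. The probability of continuing to $t^*$ is $O(\delta^{1/4})$, uniformly in $\theta$. Lemma 4.1 now gives

$$v_\Theta\le\sqrt{t^*}-\delta/(2\sqrt{t^*})+o(\delta)<z_\alpha+z_\beta .$$

For the upper bounds, stop when $B(t)-t/2$ leaves the interval with endpoints $\log\{\beta/(1-\alpha)\}$ and $\log\{(1-\beta)/\alpha\}$, and reject at the upper endpoint. This is Wald's test. Its errors at $\theta=0,1$ are exactly $\alpha,\beta$, and its power increases with $\theta$. The identity $\mathsf E_\theta\{B(\tau)-\tau/2\}=(\theta-1/2)\mathsf E_\theta\tau$ and Jensen's inequality give both bounds.

For the lower bound, take any $(\alpha,\beta)$-test. The event $\{\sqrt\tau\le s,\ \text{accept}\}$ has $\mathsf P_1$-probability at most $\beta$. By the Neyman–Pearson lemma, its $\mathsf P_0$-probability is at most $\Phi(s-z_\beta)$. Hence

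$$\mathsf E_0\sqrt\tau\ge\int_0^{z_\alpha+z_\beta}\{1-\alpha-\Phi(s-z_\beta)\}\,ds=(1-\alpha-\beta)z_\beta+\phi(z_\beta)-\phi(z_\alpha).$$

The case $\theta=1$ is symmetric. ∎

***Proofs of Corollaries 4.1 and 5.1.*** The constants in Corollary 4.1 satisfy (3.1). Theorems 3.1 and 4.1 give $v_{\{0\}}\le(2a)^{1/2}$ and $v_{\{1\}}\le v_{[1,\infty)}\le(2b+1)^{1/2}$. The lower bounds in Proposition 4.1 and the relation $z_\alpha^2\sim2\log(1/\alpha)$ complete the proof of Corollary 4.1.

In Corollary 5.1, if $\lambda_1=O(1)$, then $\Delta\le\sum_{j\le k}(\lambda_j-\lambda_p)^2=O(1)$, so $\theta\to0$. If $\lambda_1\ge\lambda_L$, then $\Delta\ge(\lambda_1-\sigma)^2\ge\Delta_L$ for large $p$. Theorems 3.1 and 4.2(i) apply. ∎
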